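# A square-root bound on the number of supported nondominated points of 0–1 programs with Gaussian objectives

Claude

*Autonomous unpublished manuscript*

**Abstract** We compare the number $S$ of supported nondominated points of a multi-objective 0–1 program with the number $N$ of all its nondominated points. The feasible set is an arbitrary subset of $\{0,1\}^n$ and the number $p$ of objectives is fixed. The coefficient vectors of the variables are independent and have a common centered, nondegenerate Gaussian distribution. We prove that $\mathbb ES=O\big((\ln n)^{4p}\,\mathbb E\sqrt N\big)$, uniformly over all feasible sets. A common nonzero mean is allowed when all feasible solutions have the same number of ones, as in spanning tree, assignment and traveling salesperson problems. The square root cannot be replaced by a smaller power, and the inequality fails for general integer variables. In the same model, we deduce that the spanning tree problem on a complete graph with $m$ nodes has at least $m^{2(p-1)}$ nondominated points in expectation, up to logarithmic factors. We also obtain a lower bound for every feasible set in terms of its cardinality.

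**Keywords** Multiple criteria · Combinatorial optimization · Supported nondominated point · Probabilistic analysis

## 1 Introduction

The nondominated points of a multi-objective combinatorial optimization (MOCO) problem are of two kinds. Supported points maximize a positive weighted sum of the objectives, so a single-objective algorithm can find them. Unsupported points call for additional constraints, additional variables or enumeration. Much of the work on exact methods is devoted to the second kind. It is therefore natural to ask how much of the nondominated set is missed without them.

Visée et al. (1998) and Przybylski et al. (2010) generated the two kinds of points in separate phases. The former observed that unsupported points soon outnumber supported ones in random biobjective knapsack problems. Sylva and Crema (2004) and Lokman and Köksalan (2013) generated all nondominated points by solving a sequence of constrained models. Lokman and Köksalan experimented with random knapsack, spanning tree and shortest path problems. They found that the number of models per point changes little with the problem size, whereas the number of points grows quickly and at very different rates in the three problems.

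Upper bounds on the number of nondominated points are available for arbitrary feasible sets. With $n$ binary variables, $p$ objectives and independent coefficients having bounded ranges and densities, Moitra and O'Donnell (2012) proved that its expectation is $O(n^{2(p-1)})$. Brunsch and Röglin (2015) improved the dependence on the densities.

Lower bounds have been obtained one problem at a time. Beier and Vöcking (2004) gave a quadratic bound for a knapsack problem with exponentially increasing weights. Goyal and Rademacher (2011) proved a bound of order $n^{p-1}$ for the unconstrained problem with symmetric distributions; see also Brunsch et al. (2014). They also proved a bound of order $m^{p-1}$ for spanning trees on $m$ nodes with specially chosen distributions. Their method counts vertices of the convex hull of the feasible points, and so it counts only supported points. They asked for a technique that applies to all sufficiently large feasible sets.

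One classical model suggests what to expect. Among $M$ independent standard Gaussian points in $\mathbb R^p$, the expected number of convex hull vertices has order $(\ln M)^{(p-1)/2}$ (Raynaud 1970). The expected number of nondominated points has order $(\ln M)^{p-1}$ (Bentley et al. 1978), which is the square of the first quantity. The feasible points of a MOCO problem, however, are strongly dependent.

In this paper, we show that the square relation survives as an inequality for every 0–1 feasible set. If the objective coefficients are centered Gaussian, the expected number of supported points is at most the expected square root of the number of nondominated points, times a power of $\ln n$. To our knowledge, no such relation was known for general feasible sets. The result is a statement about expectations, and it does not cover the positive integer coefficients used in the experiments above.

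The proof measures how much the optimal value of a weighted sum gains from a small random perturbation. A large gain forces many nondominated points to lie near the optimum. A small gain prevents the optimum from changing often as the weights move. Gaussian perturbations have been used to study near-optimal solutions by Chatterjee (2014), among others. Our device of shifting the coefficients in favor of one solution is related to the winner gap argument of Beier and Vöcking (2006).

Sect. 2 states and proves the bound. Sect. 3 gives applications and examples, and Sect. 4 concludes.

## 2 A square-root bound on the number of supported points

### 2.1 Definitions and the main result

We consider the problem

$$
(P)\qquad \text{“Max”}\ z(x)=Cx\quad\text{subject to}\quad x\in X,
$$

where $X\subseteq\{0,1\}^n$ is nonempty, $C$ is a $p\times n$ matrix and $n,p\ge2$. A point $z(x)$ is *nondominated* if there is no $y\in X$ with $z(y)\ge z(x)$ and $z(y)\ne z(x)$. It is *supported* if $x$ maximizes $\lambda^{\mathsf T}Cx$ over $X$ for some $\lambda>0$.

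Let $N$ and $S$ be the numbers of nondominated and supported points. Let $V$ be the number of solutions that maximize $\lambda^{\mathsf T}Cx$ for some $\lambda\neq0$ of arbitrary signs. Then $S\le V$.

**Theorem 1** *Let the columns of $C$ be independent $\mathcal N(0,\Sigma)$ vectors, where $\Sigma$ is nonsingular. There is a constant $c$, depending only on $p$ and $\Sigma$, such that for every $n\ge 2$ and every nonempty $X\subseteq\{0,1\}^n$,*

$$
\mathbb ES\ \le\ \mathbb EV\ \le\ c\,(\ln n)^{4p}\;\mathbb E\sqrt N .
$$

*In particular, $\mathbb EN\ge(\mathbb ES)^2/\big(c^2(\ln n)^{8p}\big)$.*

If all members of $X$ have the same number of ones, adding one vector to every column of $C$ only translates the feasible points. The theorem then holds with any common mean.

We set $d=p-1$ and write $C=AG$, where $AA^{\mathsf T}=\Sigma$ and $G$ has independent standard Gaussian entries. Weighted sums correspond to unit vectors $a\in\mathbb R^p$, and the coefficient vector $a^{\mathsf T}G$ is standard Gaussian in $\mathbb R^n$. Almost surely, distinct solutions have distinct points.

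The notation $\lesssim$ hides factors that depend only on $p$ and $\Sigma$. Since $V\le2^n$ and $N\ge1$, we may assume that $n$ exceeds a constant depending on $p$ and $\Sigma$.

### 2.2 Background

Throughout, $|\cdot|$ is the Euclidean norm and $\xi$ is a standard Gaussian vector. The *width* of a finite set $Y$ is $w(Y)=\mathbb E\max_{y\in Y}\langle\xi,y\rangle$. We use three standard facts. The first two can be found in Boucheron et al. (2013).

**(G1)** If $F$ is $\rho$-Lipschitz, then $\operatorname{Var}F(\xi)\le\rho^2$. Moreover, $F(\xi)$ exceeds its mean by $\sigma\rho$ with probability at most $e^{-\sigma^2/2}$, and the same holds for the lower tail.

**(G2)** (Sudakov's inequality) If the members of $Y$ are at least $\delta$ apart, then $\ln\#Y$ is at most an absolute constant times $(w(Y)/\delta)^2$.

**(G3)** If $\sigma\ge1$ and $|u|\le1/\sigma$, every measurable set $E$ satisfies $\mathbb P(\xi\in E)\le e^2\,\mathbb P(\xi\in E+u)+e^{-\sigma^2/2}$.

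The last fact holds because the ratio of the densities at $\xi+u$ and $\xi$ is at least $e^{-2}$ whenever $\langle u,\xi\rangle\le1$.

For $x\in X$, define the set of *moves*

$$
U(x)=\{(x-y)/|x-y| : y\in X,\ y\ne x\}.
$$

The *margin* of a move $v$ under $g\in\mathbb R^n$ is $\langle g,v\rangle$. Thus $x$ maximizes $g$ over $X$ exactly when all its margins are nonnegative. Because the variables are binary,

$$
\langle v,v'\rangle\ge0\quad\text{for all } v,v'\in U(x). \tag{1}
$$

Let $\mathcal R=\{1,2,4,\dots,2^J\}$, where $J$ is least with $2^J\ge\sqrt n$. Then $\#\mathcal R\le\ln n$. For $\rho\in\mathcal R$ and a noise level $\eta>0$, define

$$
\Gamma(g,x,\rho,\eta)=\mathbb E\max_{y\in X,\ |y-x|\le\rho}\langle g+\eta\xi,\,y-x\rangle,
\qquad
\kappa(g,x,\eta)=\max_{\rho\in\mathcal R}\frac{\Gamma(g,x,\rho,\eta)}{\eta\rho}.
$$

We call $\kappa$ the *sensitivity* of $x$. By Jensen's inequality, adding independent centered noise can only increase $\Gamma$. Together with homogeneity, this gives

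$$
\eta\,\kappa(g,x,\eta)\ \text{is nondecreasing in }\eta,\qquad \kappa(bg,x,b\eta)=\kappa(g,x,\eta)\ \ (b>0). \tag{2}
$$

We first record how sensitivity behaves under perturbation.

**Proposition 1** *Fix $g$, $x$, $\eta$, $s\ge0$ and $\sigma>0$, and let $\kappa=\kappa(g,x,\eta)$. Each of the following has probability at least $1-e^{-\sigma^2/2}\ln n$.*

*(a) $\langle g+\eta\xi,v\rangle\ge-2(\kappa+\sigma)\eta$ for all $v\in U(x)$.*

*(b) $\kappa(g+s\xi,x,\eta/2)\le2\kappa+\sigma$, provided that $s\le\eta/2$.*

*(c) $\kappa(g+s\xi,x,\eta)\ge\kappa-\sigma s/\eta$.*

*Proof* The maximum in the definition of $\Gamma$ is $\eta\rho$-Lipschitz in $\xi$. By (G1), with the stated probability it is at most $(\kappa+\sigma)\eta\rho$ for every $\rho\in\mathcal R$. Choosing $\rho$ with $|y-x|\le\rho\le2|y-x|$ proves (a).

The function $\xi\mapsto\Gamma(g+s\xi,x,\rho,\eta')$ is $s\rho$-Lipschitz and has mean $\Gamma(g,x,\rho,\sqrt{s^2+\eta'^2})$. For $\eta'=\eta/2$ and $s\le\eta/2$, this mean is at most $\kappa\eta\rho$. For $\eta'=\eta$ and the radius attaining $\kappa$, it is at least $\kappa\eta\rho$. Now (G1) gives (b) and (c). □

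A covering argument shows that few solutions have small sensitivity.

**Proposition 2** *There is an absolute constant $c_1\ge1$ such that, for all $g$, $\eta$ and $k\ge1$, at most $\exp(c_1k^2\ln n)$ solutions satisfy $\kappa(g,x,\eta)\le k$.*

*Proof* Let $E$ be the set of these solutions. Fix $x\in E$ and $\rho\in\mathcal R$, and let $E'=\{y\in E:|y-x|\le\rho\}$. Each $y\in E'$ satisfies $\langle g,x-y\rangle\le\Gamma(g,y,\rho,\eta)\le k\eta\rho$. Hence

$$
k\eta\rho\ \ge\ \Gamma(g,x,\rho,\eta)\ \ge\ \eta\,w(E')-k\eta\rho,
$$

so $w(E')\le2k\rho$. By (G2), a maximal $\rho/2$-separated subset of $E'$ has at most $\exp(c_1k^2)$ members. The balls of radius $\rho/2$ around these members cover $E'$.

Apply this successively with $\rho=2^J,\dots,2,1$. Each of the final balls contains only one solution. □

We now fix three parameters:

$$
K=k_0\sqrt{\ln n},\qquad L=c_1(70K)^2\ln n,\qquad r=40\sqrt L .
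$$

Thus $L$ has order $(\ln n)^2$, $r$ has order $\ln n$, and $r\ge34K$. Finitely many failure probabilities below have the form $O(e^{-c'K^2})$ or $O(e^{-c'K^2}\ln n)$, where $c'>0$ depends only on $p$. We choose $k_0=k_0(p)$ so that each is at most $n^{-4p}$, and we call such events *negligible*.

For a standard Gaussian $g$, let $x(g)$ be its almost surely unique maximizer over $X$. Define

$$
q(\eta)=\mathbb P\big(\kappa(g,x(g),\eta)\ge K\big)\quad(0<\eta\le1),\qquad q(2)=1 .
$$

We will bound $\mathbb E\sqrt N$ from below and $\mathbb EV$ from above in terms of $\eta^{-d}q(\eta)$.

### 2.3 Development of the lower bound on $N$

A sensitive optimum is surrounded by a wide set of nearly optimal solutions.

**Proposition 3** *Suppose that $x$ maximizes $g$ and $\kappa(g,x,\eta)\ge K$. There are $\rho\in\mathcal R$ and $D>0$ such that the set*

$$
Y=\{y-x: y\in X,\ |y-x|\le\rho,\ \langle g,x-y\rangle\le D\}
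$$

*has width $w$ with $w\ge K\rho/4$ and $2\eta w\le D\le4\eta w$. Moreover, $D/(K\eta)$ is a power of two between $1$ and $8n$.*

*Proof* Choose $\rho$ with $\Gamma(g,x,\rho,\eta)\ge K\eta\rho$. For $k\ge0$, let $D_k=2^kK\eta\rho$. Let $Y_k$ be the set above with $D=D_k$, and let $M_k=\max_{v\in Y_k}\langle\xi,v\rangle\ge0$. Grouping the solutions by the value of $\langle g,x-y\rangle$ gives

$$
K\rho\ \le\ \mathbb EM_0+\sum_{k\ge1}\mathbb E\,(M_k-2^{k-1}K\rho)^+ .
$$

Suppose that $\mathbb EM_k<2^{k-2}K\rho$ for all $k$. By (G1) and the inequality $(u-b)^+\le u^2/(4b)$, the $k$th term of the sum is at most $\rho/(2^kK)$. The right side is then less than $K\rho/4+\rho/K<K\rho$, a contradiction.

Therefore $w(Y_k)\ge D_k/(4\eta)$ for some $k$. Take the largest such $k$. Then $w(Y_k)\le w(Y_{k+1})<D_k/(2\eta)$. The last assertion follows from $w\le\rho\sqrt n\le2n$. □

We next show that a Gaussian projection spreads a wide set over a region whose radius is comparable to the width.

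**Proposition 4** *Let $Y\subset\mathbb R^n$ be finite, with $|v|\le\rho$ for all $v\in Y$ and width $w\ge K\rho/4$. Let $H$ be a $d\times n$ standard Gaussian matrix. There is a randomized rule that selects $v\in Y$ from $H$ such that the event $|Hv|>w/4$ is negligible. Moreover, two selections $v,v'$ that are independent given $H$ satisfy, for every $\Delta>0$,*

$$
\mathbb P(|Hv-Hv'|\le\Delta)\ \lesssim\ (\Delta/w)^d+n^{-4p}.
$$

*Proof* Let $b=1/(8e\sqrt d)$ and $\theta_j=b\exp(U_j)$, where $U_1,\dots,U_d$ are independent and uniform on $[0,1]$. Then $|\theta|\le1/8$. Put

$$
\gamma=H^{\mathsf T}\theta+\sqrt{1-|\theta|^2}\,\xi ,
$$

and let $v$ maximize $\langle\gamma,\cdot\rangle$ over $Y$.

Given $\theta$, the vector $\gamma$ is standard Gaussian and $H=\theta\gamma^{\mathsf T}+\widetilde H$. Here $\widetilde H$ is independent of $\gamma$ and has independent $\mathcal N(0,I-\theta\theta^{\mathsf T})$ columns. Outside a negligible event,

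$$
7w/8\le\langle\gamma,v\rangle\le9w/8\qquad\text{and}\qquad|\widetilde Hv|\le w/10 .
$$

These inequalities imply $|Hv|\le w/4$.

Let $\theta',\gamma',v'$ be a second selection. Given $\theta$ and $\theta'$, the vectors $\gamma,\gamma'$ are standard Gaussian with coordinatewise correlation $\tau=\langle\theta,\theta'\rangle\in(0,1/64]$. Define

$$
\beta=\langle\gamma,v-v'\rangle\ge0,\qquad\beta'=\langle\gamma',v'-v\rangle\ge0 .
$$

Write $\gamma=\tau\gamma'+\sqrt{1-\tau^2}\,\zeta$, with $\zeta$ standard and independent of $\gamma'$. Outside a negligible event, $\langle\gamma,v'\rangle\le9w/512+w/8$, and hence $\beta\ge w/2$.

By Gaussian regression, given $\theta,\theta',\gamma,\gamma'$, the vector $H(v-v')$ is Gaussian with mean

$$
\alpha\theta-\alpha'\theta',\qquad
\alpha=\frac{\beta+\tau\beta'}{1-\tau^2}\ge\beta,\qquad
\alpha'=\frac{\beta'+\tau\beta}{1-\tau^2}\ge0 .
$$

Its covariance is $|v-v'|^2\Psi$, where

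$$
\Psi=I-(\theta\ \ \theta')\begin{pmatrix}1&\tau\\ \tau&1\end{pmatrix}^{-1}(\theta\ \ \theta')^{\mathsf T}.
$$

The eigenvalues of $\Psi$ lie in $[1/2,1]$, so the $\mathcal N(0,\Psi)$ density is at most $2^{d/2}$ times the standard density. It therefore suffices to bound the probability that $\beta\ge w/2$ and

$$
\big|\alpha\theta-\alpha'\theta'+|v-v'|Z\big|\le\Delta, \tag{3}
$$

where $Z$ is an independent standard Gaussian vector in $\mathbb R^d$.

Condition on the products $\pi_j=\theta_j\theta'_j$, which determine $\tau$. The pair $(\gamma,\gamma')$ is then independent of $(\theta,\theta')$, so we may also condition on $\gamma,\gamma'$ and $Z$. This fixes $\alpha,\alpha',v$ and $v'$. The variables $\ln\theta_j$ remain independent and uniform on intervals of lengths $l_j=1-|U_j+U'_j-1|$.

The $j$th coordinate of the vector in (3) is $\alpha\theta_j-\alpha'\pi_j/\theta_j$ plus a constant. Its derivative with respect to $\ln\theta_j$ is at least $\alpha b\ge bw/2$. The conditional probability of (3) is thus at most $\prod_j4\Delta/(bwl_j)$. The $l_j$ are independent and $\mathbb E(1/l_j)=2$, which completes the proof. □

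We apply these two propositions at about $\eta^{-d}$ well-separated weight vectors. Each sensitive optimum contributes about $\eta^{-d}$ nondominated points. This product is the source of the square.

**Proposition 5** *For $n^{-2}\le\eta\le1$ and for $\eta=2$, we have $\eta^{-d}q(\eta)\lesssim\sqrt{\ln n}\;\mathbb E\sqrt N$.*

*Proof* Since $N\ge1$, we may assume that $\eta$ is below any fixed constant.

The cone $\{u:Au\ge0\}$ is closed and contains no line. Hence there are a spherical cap $\Lambda$ and a constant $c_2>0$ such that

$$
\langle a,u\rangle\ge c_2|u|\quad\text{whenever }a\in\Lambda\text{ and }Au\ge0. \tag{4}
$$

Choose $M$ directions in $\Lambda$ whose pairwise angles lie in $[64\eta,1]$, with $M$ of order $\eta^{-d}$. For every $y\in X$, fix a solution $\psi(y)$ such that $z(\psi(y))$ is nondominated and $z(\psi(y))\ge z(y)$.

Consider one chosen direction $a$. Put $g=a^{\mathsf T}G$ and $x=x(g)$. Let $H$ be the component of $G$ orthogonal to $a$, which is a standard $d\times n$ matrix independent of $g$. With probability $q(\eta)$, Proposition 3 applies and gives $Y$, $D$ and $w$, all determined by $g$.

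In that case, call $a$ *successful* if the following conditions hold. The probabilities in them refer only to the selection rule of Proposition 4.

1. $|Hv|\le w/4$ with probability at least $1/2$.
2. $|Hv-Hv'|\le2D/c_2$ with probability at most $c_3\eta^d$.
3. For every other chosen direction $a'=a\cos\varphi+e\sin\varphi$, where $e\perp a$ is a unit vector, some $v\in Y$ has $\langle e^{\mathsf T}G,v\rangle\ge3w/4$.

By Proposition 4, Markov's inequality and $D\le4\eta w$, the first two conditions hold with probability at least $3/4$ if $c_3$ is a large constant. By (G1), the third fails with probability at most $Mn^{-4p}$. Thus $a$ is successful with probability at least $q(\eta)/2$.

For a successful $a$, define

$$
B_a=\{\psi(x+v): v\in Y,\ |Hv|\le w/4\}.
$$

If $y=x+v$ with $v\in Y$, the vector $u=G(\psi(y)-y)$ satisfies $Au\ge0$ and $\langle a,u\rangle\le\langle g,x-y\rangle\le D$. By (4), $|u|\le D/c_2$. Consequently $\psi(x+v)=\psi(x+v')$ implies $|Hv-Hv'|\le2D/c_2$. Conditions 1 and 2 and the Cauchy–Schwarz inequality now give

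$$
1/4\le c_3\eta^d\,\#B_a .
$$

We claim that $B_a$ and $B_{a'}$ are disjoint when $a$ and $a'$ are successful with the same value of $D$. Every $y\in B_a$ satisfies

$$
0\le\langle g,x-y\rangle\le D,\qquad |H(y-x)|\le w/4+D/c_2\le w/2,
$$

where the last step uses that $\eta$ is small. With $v$ from condition 3,

$$
\langle a'^{\mathsf T}G,\ x+v-y\rangle\ \ge\ -D+\frac w4\sin\varphi\ \ge\ -D+\frac{D\sin\varphi}{16\eta}\ >\ D .
$$

Thus $y$ is more than $D$ below the optimum in direction $a'$. Every member of $B_{a'}$ is within $D$ of that optimum, and the claim follows.

Let $M'\le M$ be the number of successful directions. There are $O(\ln n)$ possible values of $D$, so $N\gtrsim\eta^{-d}M'/\ln n$. Since $\sqrt{M'}\ge M'/\sqrt M$ and $\mathbb EM'\ge Mq(\eta)/2$, the result follows. □

### 2.4 Development of the upper bound on $V$

A solution may be optimal for a very small set of weights. We show that, if its sensitivity is low, a slight shift of the coefficients usually enlarges that set. Only a few solutions can have large weight sets, so this limits $V$.

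Fix $f\in\mathbb R^n$ and $h>0$. We say that $x$ is *stable* for $(f,h)$ if $\kappa(f,x,h)\le34K$ and all its margins under $f$ are at least $-h/4$. By Proposition 2, there are at most $e^L$ stable solutions.

A move $v\in U(x)$ is *tight* if $\langle f,v\rangle\le h/4$. We say that $x$ is *shiftable* if some $u$ with $|u|\le r$ satisfies $\langle u,v\rangle\ge1$ for all tight moves and $\langle u,v\rangle\ge0$ for all moves. Property (1) implies that exceptions are rare.

**Proposition 6** *If $f$ is standard Gaussian and $0<h\le1$, the expected number of stable solutions that are not shiftable is at most $8e^{-3L}$.*

*Proof* Let $E_x$ be the set of vectors $f$ for which $x$ is stable but not shiftable, and fix $f\in E_x$. There is at least one tight move, since otherwise $u=0$ would serve.

Let $\bar v=\sum_v\alpha_vv$ be the point of least norm in the convex hull of the tight moves. By (1), $\bar v\ne0$. The vector $u=\bar v/|\bar v|^2$ has inner product at least $1$ with every tight move and, by (1), nonnegative inner product with every move. Since $x$ is not shiftable, $|\bar v|<1/r$.

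Put $s=h/2$ and $f_0=f+s\xi_0$, where $\xi_0$ is an independent standard Gaussian vector. Given $f_0$, draw $f'$ independently from the conditional distribution of $f$. Given only $f$, we can write

$$
f'=\frac f{1+s^2}+s'\xi,\qquad s'^2=\frac{s^2}{(1+s^2)^2}+\frac{s^2}{1+s^2}\ge s^2 .
$$

If $f'\in E_x$, then every move $v$ that is tight for $f$ satisfies $s'\langle\xi,v\rangle\ge-h/2$, and hence $\langle\xi,v\rangle\ge-1$. Therefore the function

$$
F(\xi)=\sum_v\alpha_v\big(-1-\langle\xi,v\rangle\big)^+
$$

vanishes. Its mean is $\mathbb E(Z-1)^+>1/13$, where $Z$ is a standard normal variable. Its gradient is the negative of a partial sum of the vectors $\alpha_vv$, and by (1) this has norm at most $|\bar v|$. Thus (G1) gives

$$
\mathbb P(f'\in E_x\mid f)\le e^{-r^2/338}\le e^{-4L}.
$$

Let $\mu_x(f_0)=\mathbb P(f\in E_x\mid f_0)$. The last display says that $\mathbb E[\mu_x(f_0)\mid f]\le e^{-4L}$ for $f\in E_x$. By Markov's inequality and Proposition 1(b), given any $f\in E_x$, the event

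$$
\mathcal B_x=\{\mu_x(f_0)\le4e^{-4L},\ \ \kappa(f_0,x,h/2)\le70K\}
$$

has probability at least $1/2$. This event depends only on $f_0$. Hence

$$
\mathbb P(f\in E_x)\le2\,\mathbb E\big[\mu_x(f_0)\mathbf 1_{\mathcal B_x}\big]\le8e^{-4L}\,\mathbb P\big(\kappa(f_0,x,h/2)\le70K\big).
$$

Sum over $x$ and apply Proposition 2. □

For a stable and shiftable solution, we now compare being optimal for some weight with being optimal for a random weight.

**Proposition 7** *Fix $f$ and $h$, and let $x$ be stable and shiftable. Put $t=h/(40pr)$ and*

$$
g(\theta)=f+t\Big(\xi_0+\sum_{j=1}^d\theta_j\xi_j\Big),
$$

*where $\xi_0,\dots,\xi_d$ are independent standard Gaussian vectors. If $\Theta$ is independent of them and uniform on $[-2,2]^d$, then*

$$
\mathbb P\big(x\text{ maximizes }g(\theta)\text{ for some }\theta\in[-1,1]^d\big)\ \lesssim\ r^{3d}\,\mathbb P\big(x\text{ maximizes }g(\Theta)\big)+e^{-3L}.
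$$

*Proof* Apply Proposition 1(a) with $\sigma=r$ to each of $\pm\xi_0,\dots,\pm\xi_d$. Outside an event of probability at most $e^{-3L}$,

$$
|\langle\xi_j,v\rangle|\le\langle f,v\rangle/h+4r\quad\text{for all }j\text{ and all }v\in U(x). \tag{5}
$$

The right side is at most $5r$ for a tight move, and at most $17r\langle f,v\rangle/h$ for any other move.

Let $E$ be the event that (5) holds and $x$ maximizes $g(\theta)$ for some $\theta\in[-1,1]^d$. Take an outcome in $E$, with such a $\theta$. Replace $\xi_0$ by $\xi_0+u/r^2$, where $u$ is the vector in the definition of shiftability. Put $\delta=1/(5dr^3)$ and consider any $\theta'$ with $\|\theta'-\theta\|_\infty\le\delta$.

At $\theta'$, a tight move has margin at least $t(r^{-2}-5rd\delta)=0$. Any other move has margin at least

$$
\langle f,v\rangle\big(1-17r(2d+1)t/h\big)\ge0 .
$$

Thus, for every outcome in the shifted event, $x$ maximizes $g(\Theta)$ with probability at least $(\delta/2)^d$ over $\Theta$. The shift has norm at most $1/r$, so (G3) completes the proof. □

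We can now bound $\mathbb EV$. A *level* is a power of two in the interval $[n^{-2}/2,\,1]$.

**Proposition 8** *We have $\mathbb EV\lesssim r^{4d}\sum_\eta\eta^{-d}q(2\eta)$, where the sum is over all levels.*

*Proof* The term with $\eta=1$ shows that the right side is at least $1$. We may therefore ignore bounded additive errors.

*Step 1: reduction to finitely many directions.* Let $\mathcal D$ be an $n^{-2}$-net of the unit sphere in $\mathbb R^p$, with $\#\mathcal D\lesssim n^{2d}$. Let $V'$ count the solutions all of whose margins under $a^{\mathsf T}G$ are at least $n^{-3/2}$ for some $a\in\mathcal D$.

Suppose that $x$ maximizes $a^{\mathsf T}G$ for a unit vector $a$. Then $\varepsilon a_j\ge p^{-1/2}$ for some index $j$ and sign $\varepsilon$. Adding $\varepsilon(2x-\mathbf 1)/(2n)$ to row $j$ of $G$ raises every margin of $x$ by at least $1/(2n\sqrt p)$.

For each fixed $x$, $j$ and $\varepsilon$, apply (G3) to this shift with $\sigma=2\sqrt n$. Also, the Frobenius norm of $G$ is at most $(\sqrt p+2)\sqrt n$ except with probability $e^{-2n}$. Under this bound, replacing $a$ by a nearest member of $\mathcal D$ changes each margin by $O(n^{-3/2})$. Summing over at most $2^n$ solutions gives $\mathbb EV\lesssim\mathbb EV'+1$.

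Let $x$ be counted by $V'$ through the direction $a$, and put $g=a^{\mathsf T}G$. At a level $\eta\le n^{-2}$, we have $\kappa(g,x,\eta)\le\mathbb E(|\xi|-\sqrt n)^+\le1$. Taking the largest level at which the sensitivity is at most $8K$, we obtain a level $\eta$ with

$$
\kappa(g,x,\eta)\le8K,\qquad\text{and}\qquad\kappa(g,x,2\eta)>8K\ \text{ if }\eta<1. \tag{6}
$$

*Step 2: grouping the directions.* Fix a level $\eta$, and put $h=\eta/4$ and $t=h/(40pr)$. Cover the sphere by $O(t^{-d})$ caps of Euclidean radius $t/2$, and assign each member of $\mathcal D$ to one cap containing it.

Consider a cap with center $a_0$. Let $e_1,\dots,e_d$ be an orthonormal basis of $a_0^\perp$, and let $\zeta$ be a standard Gaussian vector independent of $G$. Define

$$
f=\frac{a_0^{\mathsf T}G+t\zeta}{\sqrt{1+t^2}},\qquad
\xi_0=\frac{t\,a_0^{\mathsf T}G-\zeta}{\sqrt{1+t^2}},\qquad
\xi_j=e_j^{\mathsf T}G\quad(1\le j\le d).
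$$

These are independent standard Gaussian vectors. In the notation of Proposition 7,

$$
g(\theta)=\Big(\sqrt{1+t^2}\,a_0+t\sum_j\theta_je_j\Big)^{\mathsf T}G .
$$

Thus, for each $a$ in the cap, $a^{\mathsf T}G$ is a positive multiple of $g(\theta)$ for some $\theta\in[-1,1]^d$.

Fix $a\in\mathcal D$ assigned to this cap. Condition on $g=a^{\mathsf T}G$, and suppose that $x=x(g)$ satisfies (6). The correlation between $f$ and $g$ is $\langle a,a_0\rangle/\sqrt{1+t^2}$. We can therefore write

$$
f=\frac{g+s\xi}{\sqrt{1+s^2}},\qquad 0\le s\le2t,
$$

with $\xi$ standard and independent of $g$. Apply Proposition 1 with $\sigma=K$. Outside a negligible event, the following hold.

- By part (a), all margins of $x$ under $g+\eta\xi$ are at least $-18K\eta$. Its margins under $g$ are nonnegative, so those under $f$ are at least $-18Ks\ge-h/4$.
- By part (b) and (2), $\kappa(f,x,h)\le34K$.
- By part (c) and (2), $\kappa(f,x,2\eta)\ge6K$ if $\eta<1$.

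There are $O(n^{2d}\ln n)$ pairs $(a,\eta)$, and each has one optimum. The negligible events therefore account for at most one solution in expectation.

Call $x$ a *candidate* for the cap if it is stable for $(f,h)$ and, when $\eta<1$, satisfies $\kappa(f,x,2\eta)\ge6K$. Candidacy depends only on $f$. Apart from the exceptions just counted, every solution counted by $V'$ is a candidate for some cap at some level and maximizes $g(\theta)$ for some $\theta\in[-1,1]^d$.

*Step 3: counting within a cap.* There are at most $e^L$ candidates. By Proposition 6, and by Proposition 7 applied conditionally on $f$, the expected number of candidates that maximize some such $g(\theta)$ is at most a constant times

$$
r^{3d}\,\mathbb P\big(\text{the maximizer of }g(\Theta)\text{ is a candidate}\big)+e^{-2L}.
$$

We claim that this probability is at most $q(2\eta)+e^{-2L}$. This is clear for $\eta=1$, so let $\eta<1$.

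Given $\Theta$, we have $g(\Theta)=f+s\xi$, where $s\le2t\sqrt p$ and $\xi$ is standard and independent of $f$. Apply Proposition 1(c) with $\sigma=r$ to every candidate. Except with probability $e^{-2L}$, all candidates satisfy $\kappa(g(\Theta),x,2\eta)\ge5K$. By (2), their sensitivity at level $2\eta$ under the standard Gaussian vector $g(\Theta)/\sqrt{1+s^2}$ is then at least $K$. The claim follows from the definition of $q$.

Finally, sum over the $O\big((r/\eta)^d\big)$ caps at each level. The error terms have a bounded sum because $L$ has order $(\ln n)^2$. □

*Proof of Theorem 1* There are $O(\ln n)$ levels, and $r\lesssim\ln n$. Propositions 5 and 8 give

$$
\mathbb EV\lesssim(\ln n)^{4d+3/2}\,\mathbb E\sqrt N\le(\ln n)^{4p}\,\mathbb E\sqrt N .
$$

The last assertion of the theorem follows from $(\mathbb E\sqrt N)^2\le\mathbb EN$. □

## 3 Applications and examples

Theorem 1 squares, up to logarithmic factors, any lower bound on the expected number of convex hull vertices. We first give a general bound of this kind. Its proof uses the familiar independence between the shape of a projected face and the event that it remains a face, as in Affentranger and Schneider (1992). Let $\ell$ be the largest Euclidean length of an edge of $\operatorname{conv}X$.

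**Proposition 9** *Under the assumptions of Theorem 1, there is a constant $c_4=c_4(p)$ with the following property. If $\#X\ge2$ and $w(X)\ge c_4\operatorname{diam}X$, then the expected number of vertices of $\operatorname{conv}(CX)$ is $\gtrsim(w(X)/\ell)^{p-1}$. Consequently,*

$$
\mathbb EN\ \gtrsim\ \frac{(w(X)/\ell)^{2(p-1)}}{(\ln n)^{8p}} .
$$

*Proof* Since $A$ is invertible, we may work with $Q=\operatorname{conv}(GX)$. Translate $X$ so that it contains the origin, and put $w=w(X)$. For large $c_4$, the dimension of $X$ is at least $p$.

By (G1), with probability at least $1/2$, the support function of $Q$ lies in $[0.9w,1.1w]$ on a fixed $1/10$-net of the sphere. Then $Q$ lies in the ball of radius $1.23w$ and contains the ball of radius $w/2$, both centered at the origin. Hence its expected surface area is $\gtrsim w^d$.

Almost surely, each facet of $Q$ is the image of a $d$-dimensional face $F$ of $\operatorname{conv}X$. Such a face has at most $2^d$ vertices, so its diameter is at most $2^d\ell$. Let $G_F$ be the restriction of $G$ to the linear space parallel to $F$.

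The map $G_F$ determines the unit normals $\pm a$ of $GF$. Given $G_F$, the vector $a^{\mathsf T}G$ is standard Gaussian on the orthogonal complement of that space. Therefore the event that $GF$ is a facet is independent of $G_F$.

The area of $GF$ is the area of $F$ times $\det(G_F^{\mathsf T}G_F)^{1/2}$. For a sufficiently large constant $b$, at least half of the expected surface area thus comes from facets with $\|G_F\|\le b$. Each of these lies within distance $b2^d\ell$ of a vertex of $Q$. The part of the boundary of a convex body inside a ball has area at most that of the sphere. Each vertex therefore accounts for area $O(\ell^d)$, which proves the first assertion. The second follows from Theorem 1. □

**Corollary 1** *Consider the spanning tree problem on the complete graph with $m\ge3$ nodes. If the edge coefficient vectors are independent $\mathcal N(\mu,\Sigma)$ vectors with $\Sigma$ nonsingular, then*

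$$
\mathbb EN\gtrsim m^{2(p-1)}/(\ln m)^{8p}.
$$

*Proof* All trees have $m-1$ edges, so we may take $\mu=0$. Adjacent vertices of the spanning tree polytope differ by one exchange. Hence $\ell=\sqrt2$, and also $\operatorname{diam}X\le\sqrt{2m}$.

Fix an edge and join every other node to the better of its two endpoints. This shows that $w(X)\ge(m-2)/\sqrt\pi$. Proposition 9 applies for large $m$, and small $m$ affects only the constant. □

The exponent is twice that of Goyal and Rademacher (2011), although their coefficient distributions differ from ours. They also asked for a lower bound that depends only on $\#X$, $n$ and $p$. For centered Gaussian coefficients we obtain the following.

**Corollary 2** *Under the assumptions of Theorem 1, every feasible set satisfies*

$$
\mathbb EN\ \gtrsim\ \frac{1}{(\ln n)^{10p}}\left(\frac{(\ln\#X)^2}{n}\right)^{p-1}.
$$

*Proof* By the lemma of Sauer (1972), there are $k\ge\ln\#X/\ln(n+1)$ coordinates on which $X$ takes all $2^k$ patterns. Choosing a solution according to the signs of $\xi$ on these coordinates gives $w(X)\ge k/\sqrt{2\pi}$. Also, $\ell\le\operatorname{diam}X\le\sqrt n$. If $w(X)\ge c_4\sqrt n$, apply Proposition 9. Otherwise, the claim follows from $N\ge1$. □

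Both corollaries also bound from below the expected number of models solved by any exact algorithm that obtains at most one point per model. This includes the algorithms of Lokman and Köksalan (2013).

We close the section with two examples that delimit Theorem 1.

*Example 1 (the exponent is best possible).* Let $X=\{0,1\}^n$ and $\Sigma=I$. Then $w(X)=n/\sqrt{2\pi}$ and $\ell=1$. Every vertex of $\operatorname{conv}(CX)$ is supported after some choice of signs for the objectives. Symmetry and Proposition 9 therefore give $\mathbb ES\gtrsim n^d$, as already shown by Goyal and Rademacher (2011).

Moitra and O'Donnell (2012) proved that $\mathbb EN\le2(4\phi d)^{d(d+1)/2}n^{2d}$ under the following conditions. The coefficients of $d$ objectives are independent, lie in $[-1,1]$ and have densities at most $\phi$. The last objective is arbitrary with distinct values.

Put $T=2\sqrt{\ln n}$, and let $E_k$ be the event that all entries in the first $d$ rows of $C$ have absolute value at most $kT$. Given $E_k$ and the last row, their bound applies after rescaling, with $\phi=kT$. Since $\mathbb P(E_{k-1}^c)\le2pn^{1-2(k-1)^2}$ for $k\ge2$, the Cauchy–Schwarz inequality gives

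$$
\mathbb E\sqrt N\le\sum_{k\ge1}\sqrt{\mathbb E[N\mid E_k]\;\mathbb P(E_{k-1}^c)}\ \lesssim\ n^d(\ln n)^{d(d+1)/8}.
$$

Thus Theorem 1 is tight on the cube up to logarithmic factors. It becomes false if $\sqrt N$ is replaced by $N^\alpha$ with $\alpha<1/2$.

*Example 2 (general integer variables).* Let $n=p=2$, $\Sigma=I$ and $X=\{(i,i^2):i=1,\dots,M\}$. The solution $(i,i^2)$ uniquely maximizes the coefficient vector $(2i,-1)$.

With a positive probability that does not depend on $M$, the rows of $C$ are close to $(-1,-2)$ and $(2,1)$. Every vector $(2i,-1)$ is then a positive combination of the rows, so all $M$ points are supported. Hence $\mathbb ES\gtrsim M$, whereas $\sqrt N\le\sqrt M$. Theorem 1 therefore does not extend to general integer variables.

## 4 Conclusions

We proved that, for every 0–1 problem with centered Gaussian objectives, the expected number of supported points is at most the expected square root of the number of nondominated points, up to a power of $\ln n$. Whenever the expected number of supported points grows as a power of $n$, it is a polynomially small fraction of the expected size of the nondominated set. In this model, the predominance of unsupported points requires no special combinatorial structure.

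Several questions remain. We did not try to optimize the logarithmic factor, and the bound gives no information when the nondominated set is itself of polylogarithmic size. It would be useful to replace $\ln n$ by $\ln N$, and to obtain a version that holds with high probability. Our proof also relies on rotation invariance, which makes a change of weights act like independent noise. We do not know whether the same exponent holds for uniformly distributed coefficients.
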